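# Smooth convex minimization in polynomial time with memory exponent arbitrarily close to one: a nonmonotone trust region method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a convex function of $n$ variables with a Lipschitz continuous Hessian, given by an evaluation oracle. Let $M$ bound the size of an initial level set and, on that set, $f$, its first two derivatives and the Lipschitz constant of the Hessian. Put $N=n\lceil\log_2(2nM/\epsilon)\rceil$, which is the order of the number of bits in one iterate. For every fixed $\delta>0$ we give a randomized algorithm that finds an $\epsilon$-minimizer with high probability, in time polynomial in $N$, using $O(N^{1+\delta})$ bits of memory. The degree of the polynomial depends on $\delta$. Cutting plane methods, which also depend logarithmically on accuracy and conditioning, store order $n^2$ numbers. Our algorithm follows the level sets of the nonmonotone reference value of Gu and Mo, and it regenerates their shape from the oracle whenever it is needed. Nonsmooth objectives are not covered.

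*Keywords:* Unconstrained optimization; Nonmonotone trust region method; Convex minimization; Limited memory; Polynomial complexity

## 1. Introduction

The subject of this paper is the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

in which $f$ is convex and has a Lipschitz continuous Hessian on a bounded initial level set.

Gu and Mo [1] addressed two weaknesses of trust region methods: their cost on large problems, and their slow progress in narrow curved valleys. Building on Nocedal and Yuan [2], Grippo, Lampariello and Lucidi [3], and Zhang and Hager [4], they compared trial points with the reference value

$$D_{k+1}=\eta D_k+(1-\eta)f(x_{k+1}),\qquad 0<\eta<1.\tag{1.2}$$

Their guarantees are asymptotic, and their implementation stores an $n\times n$ matrix. The two concerns together raise a basic question. Can the work depend only logarithmically on the narrowness of the valleys, if no matrix may be stored?

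For convex functions, either requirement can be met alone. The ellipsoid method and other cutting plane methods [5] take polynomially many steps in $n$ and $\log(1/\epsilon)$, but need quadratic memory. Gradient methods keep a few vectors, but their bounds contain a power of $1/\epsilon$ or of a condition number [6]. Woodworth and Srebro [7] asked whether nearly linear memory is compatible with polynomially many queries for Lipschitz convex functions.

Most later results are negative. Polynomial lower bounds on the number of queries were proved by Marsden et al. [8], Blanchard, Zhang and Jaillet [9], Chen and Peng [10], and Menart, Nikolov and Shamir [11]. For the feasibility problem with a separation oracle, Blanchard [12] showed that a power of $1/\epsilon$ is unavoidable with $n^{1+\delta}$ bits, $\delta<1/4$, over a wide range of accuracies, even with randomization. See also [13]. On the positive side, recursive cutting planes [14] save a factor $p$ in memory, but raise the query bound to the $p$th power. Linear systems can be solved in nearly linear space and polynomial time [15], which covers quadratics. We know of no published polynomial algorithm with memory $n^{2-\Omega(1)}$ for general smooth convex functions.

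We prove that for (1.1) the memory exponent can be brought arbitrarily close to one, with randomization and in polynomial time (Theorem 4.1). All smoothness constants enter through their logarithms. Neither strong convexity nor self-concordance is assumed.

The starting point is a geometric property of (1.2). If $K_k=\{f\le D_k\}$ and $x_{k+1}\in K_k$, then convexity gives

$$\eta K_k+(1-\eta)x_{k+1}\subseteq K_{k+1}\subseteq K_k.\tag{1.3}$$

Thus an ellipsoid that fits one level set is a usable trust region for the next. The monotone choice $\eta=0$ loses this property. The same level update occurs in the method of centres [16], and the random walk method of [17] also carries a rounding from one convex body to the next.

The main task is to describe such an ellipsoid by few vectors. Hessians can be queried again at stored points, but a Hessian may be negligible in some directions and enormous in others. We minimize a randomly tilted average of translates of a gauge of $K_k$ over a subspace. The translations form a grid with many points and few generators. At the minimizer, the translates together have curvature in every direction of the subspace, while each has at most one very large eigenvalue. A rank-one correction removes that eigenvalue.

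The change of variables behind this argument is the one used in the Alexandrov maximum principle. Recursion on the dimension was used, in another way, in [14].

Section 2 states the algorithm. Section 3 proves its convergence and the quality of its model. Section 4 bounds storage and running time, and Section 5 concludes.

## 2. Algorithm

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for its unit ball, and $\|v\|_H^2=v^THv$. Fix $\delta,\eta\in(0,1)$. Let $0<\epsilon\le1/2$, and let $M\ge1$ be the known integer in Assumptions A and B below. Set

$$b=\lceil\log_2(2nM/\epsilon)\rceil,\qquad N=nb,\qquad \kappa=\lceil N^{\delta/3}\rceil.\tag{2.1}$$

A quantity is called *polynomial* if it is $N^{O(1)}$. It is then also $2^{O(b)}$. By adding a constant to $b$, we may assume that $N$ is sufficiently large.

The algorithm calls itself on problems with fewer variables. In those calls $b,N,\kappa$ keep their values, $n$ denotes the current dimension, and $M$ and $1/\epsilon$ remain $2^{O(b)}$.

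To obtain an initial ellipsoid we use a radius $\Delta_k$, and work with

$$F_k(x)=f(x)+\|x\|^2/\Delta_k^2,\qquad K_k=\{x\mid F_k(x)\le D_k\}.$$

A *frame of ratio $\varrho$* for a convex body $K$ is a pair $(c,R)$ such that

$$c+R\mathcal B\subseteq K\subseteq c+\varrho R\mathcal B.$$

The outer ellipsoid serves as the trust region. For a centre $c$ in the interior of $K_k$, define

$$\gamma(d)=\inf\{t>0\mid F_k(c+d/t)\le D_k\},\qquad \varphi=(1+\gamma^3)^{1/3}.\tag{2.2}$$

Evaluating $\gamma$ is a line search for the longest step allowed by the reference value.

A *sample* consists of vectors $y$, $w$ and $a_j^l$, where $1\le l\le r$ and $1\le j\le\kappa$. For each of the $m=\kappa^r$ indices $i=(i_1,\dots,i_r)$, put

$$a_i=a^1_{i_1}+\dots+a^r_{i_r},\qquad H_i=\frac1m\nabla^2\varphi(y+a_i).$$

The matrix of the sample is

$$C=\sum_i\left(H_i-\frac{H_iww^TH_i}{1+w^TH_iw}\right).\tag{2.3}$$

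If $\varphi$ is replaced by $\varphi\circ R$ and every vector is multiplied by $R^{-1}$, then $C$ becomes $R^TCR$. A sample can therefore be constructed in the coordinates of a frame and stored in the original coordinates.

A *record* consists of $c,D_k,\Delta_k$ and $J$ samples. Its *model* $B_k$ is the sum of their matrices. We store the record but never the model.

The parameters depend on a fixed power $P\ge N^6$ of $N$, chosen in Theorem 4.1. Let $r$ be the least integer with $\kappa^r\ge P^7$, and put

$$s=\lceil n/\kappa\rceil,\quad \tau=\tfrac12P^{-5},\quad Q=P^{6r},\quad \Lambda=74m^3P^8Q^2,\quad \sigma=\frac1{64\Lambda^3}.$$

Let $J$ be the least positive integer with $2^{J/\kappa}>1+2J\Lambda^2$. Then $r=O(1)$, the numbers $m$ and $\Lambda$ are polynomial, and $J=O(\kappa\log N)$.

**Procedure M** (*Construction of a record*).

Given a frame $(c,R)$ of ratio at most $P$, put $\psi=\varphi\circ R$ and $B^0=0$. For $t=1,\dots,J$ perform the following steps.

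(a) Draw $\xi$ uniformly from $[0,\sigma]^n$. Let $U$ be spanned by orthonormal eigenvectors for the $s$ smallest eigenvalues of $A=B^{t-1}+\operatorname{diag}(\xi)$.

(b) Draw $w$ and all $a_j^l$ uniformly from $[-P^{-2},P^{-2}]^n$. Draw $z\in U$ with coordinates uniform in $[-P^{-2},P^{-2}]^s$. All draws are independent.

(c) By Algorithm 1 in dimension $s$, compute to $O(b)$ bits the minimizer $y\in U$ of

$$\Phi(y)=\frac1m\sum_i\psi(y+a_i)+\frac\tau2\|y\|^2-z^Ty.\tag{2.4}$$

(d) Store $Ry$, $Rw$ and all $Ra_j^l$. Let $B^t=B^{t-1}+C$, where $C$ is the matrix of this sample in frame coordinates.

Let $T=O(b)$ be the least integer with $((3+\eta)/4)^T(2M+2)\le\epsilon/2$.

**Algorithm 1** (*Nonmonotone trust region method with a regenerated model*).

Step 1. If $n=1$, solve the problem by bisection. Otherwise set $k=1$, $x_1=0$ and $\Delta_1=1/(2M)$. Choose $D_1\in[f(0)+1,f(0)+3/2]$, and take the frame $(0,\Delta_1I/2)$.

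Step 2. Improve the frame of $K_k$ to a frame $(c,R)$ of ratio $N^6$, as in Lemma 4.4.

Step 3. Run Procedure M, so that $R^TB_kR=B^J$. Define $R'$ from $B_k$ so that $\frac12I\preceq R'^TB_kR'\preceq2I$. Replace $R$ by $\sqrt{\sigma/2}\,R'$, and erase the data of all earlier frames.

Step 4. If $\Delta_k<2M/\epsilon$, set $\Delta_{k+1}=2\Delta_k$, $D_{k+1}=D_k$, $x_{k+1}=x_k$, and go to Step 6.

Step 5. Set $\Delta_{k+1}=\Delta_k$. Use the frame and Lemma 4.3 to find $x_{k+1}$ with

$$F_k(x_{k+1})-\min F_k\le\tfrac12(D_k-\min F_k).\tag{2.5}$$

Set $D_{k+1}=\eta D_k+(1-\eta)F_k(x_{k+1})$, rounded upward by at most $(1-\eta)\eta^T/4$. Replace the frame by $(\eta c+(1-\eta)x_{k+1},\eta R)$.

Step 6. If Step 5 has been executed $T$ times, return $x_{k+1}$. Otherwise increase $k$ by one and go to Step 2.

**Remark 2.1.** The entries of $B_k$ are computed from its own record and the oracle, without reference to $B_{k-1}$. This keeps the cost of recomputation from multiplying at every iteration.

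## 3. Global convergence

The analysis rests on two assumptions.

**Assumption A.** The function $f$ is convex and twice continuously differentiable, and $\Omega=\{x\mid f(x)\le f(0)+2\}$ is contained in $M\mathcal B$.

**Assumption B.** On $\Omega$ we have $|f|,\|\nabla f\|,\|\nabla^2f\|\le M$, and $\nabla^2f$ is $M$-Lipschitz.

We begin with the outer iteration.

**Lemma 3.1.** *The initial frame has ratio 3. Steps 4 and 5 turn a frame of $K_k$ of ratio $\varrho$ into a frame of $K_{k+1}$ of ratio at most $7\varrho/\eta$. There are $O(b)$ iterations. Every $K_k$ lies in $\Omega$ and contains a ball of radius $2^{-O(b)}$, and $D_k-\min F_k\ge2^{-O(b)}$. The returned point satisfies $f(x)-\min f\le\epsilon$.*

**Proof.** The gradient bound gives $\frac12\Delta_1\mathcal B\subseteq K_1$. The inequality $f(x)\ge f(0)-M\|x\|$ gives $K_1\subseteq\frac32\Delta_1\mathcal B$.

In Step 4 we have $F_k(x/4)\le\frac34f(0)+\frac14F_{k+1}(x)$. Hence $0\in K_k\subseteq K_{k+1}\subseteq4K_k$, and the ratio becomes at most $7\varrho$. In Step 5, the inclusions (1.3) give ratio $2\varrho/\eta$. They also show that every $K_k$ contains a ball of radius $\eta^T/(4M)$.

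Let $e_k=D_k-\min F_k$. Until Step 5 is first executed, $1\le e_k\le2M+2$. From then on, (2.5) gives by induction

$$\eta e_k\le e_{k+1}\le\tfrac14(3+\eta)e_k.$$

Thus $e_k\ge\eta^T$ throughout, $D_k$ does not increase, and the last gap is at most $\epsilon/2$. Finally, $f(x_{k+1})\le D_{k+1}$, and $\min F_k\le\min f+\epsilon^2/4$ once $\Delta_k\ge2M/\epsilon$. □

The gauge inherits the smoothness of $f$.

**Lemma 3.2.** *Let $c$ be the centre of a frame of $K_k$ of polynomial ratio. Then $\varphi$ is convex and twice continuously differentiable. On any ball $2^{O(b)}\mathcal B$, its values, its first two derivatives and the Lipschitz constant of its Hessian are $2^{O(b)}$.*

**Proof.** By Lemma 3.1, $K_k$ contains a ball of radius $2^{-O(b)}$ about $c$. The segment from a minimizer of $F_k$ to $c$ can be prolonged by this length within $K_k$. Convexity therefore gives, for $x\in\partial K_k$,

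$$\nabla F_k(x)^T(x-c)\ge D_k-F_k(c)\ge2^{-O(b)}.\tag{3.1}$$

By the implicit function theorem, for $d\ne0$ and $x=c+d/\gamma(d)$,

$$\nabla\gamma(d)=\frac{\nabla F_k(x)}{\nabla F_k(x)^T(x-c)}.$$

Differentiating once more and using Assumption B gives the stated bounds for $\gamma$ on the unit sphere. The Hessian of $\gamma^3$ is homogeneous of degree one, so it is $2^{O(b)}$-Lipschitz on all of $\mathbb R^n$. The bounds pass to $\varphi$. Convexity holds because $(1+t^3)^{1/3}$ is convex and increasing for $t\ge0$. □

In Lemmas 3.3–3.5 we study one sample in frame coordinates. The subspace $U$ is fixed, $y$ is the exact minimizer of (2.4), and $H_i=\nabla^2\psi(y+a_i)/m$. The function $\psi$ is 1-Lipschitz, and

$$\|x\|/P\le\psi(x)\le1+\|x\|.$$

Since $n,r\le P$, we have $\|a_i\|,\|w\|\le1$ and $\|z\|\le1/(2P)$. The inequality $\Phi(y)\le\Phi(0)\le2$ then gives $\|y\|\le5P$.

We shall use the following consequence of the fundamental theorem of calculus. If $v$ is a continuously differentiable vector field on one of the cubes in Procedure M(b), then under the uniform distribution

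$$\mathbb E\operatorname{div}v\le nP^2\sup\|v\|\le P^3\sup\|v\|.\tag{3.2}$$

The next lemma shows that there is curvature throughout $U$, and that no translate supplies most of it in two directions.

**Lemma 3.3.** *With probability at least $1-16/P$,*

$$\sum_i\|u\|_{H_i}^2\ge\tau\|u\|^2\qquad(u\in U),\tag{3.3}$$

*and for every $i$ there is a subspace $U_i$ of codimension at most one in $U$ such that*

$$\|u\|_{H_i}^2\le\tau\|u\|^2+\sum_{i'\ne i}\|u\|_{H_{i'}}^2\qquad(u\in U_i).\tag{3.4}$$

**Proof.** Fix the translations, and identify $U$ with $\mathbb R^s$. Let $G_i$ be the restriction of the form $H_i$ to $U$, and let $G=\tau I+\sum_iG_i$. The map $z\mapsto y(z)$ is the inverse of the gradient of a strongly convex function, and its derivative is $G^{-1}$. By (3.2), $\mathbb E\operatorname{tr}G^{-1}\le5P^4$. Hence $G\succeq P^{-5}I=2\tau I$ except with probability $5/P$. This gives (3.3).

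Fix $i$, put $\lambda=m/P^3$, and let $\Pi$ be the orthogonal projection onto $U$. Consider

$$\Theta(z)=z+\frac\lambda m\Pi\nabla\psi(y(z)+a_i).$$

This is the gradient on $U$, at $y(z)$, of the strongly convex function

$$\frac1m\sum_{i'}\psi(y+a_{i'})+\frac\tau2\|y\|^2+\frac\lambda m\psi(y+a_i).$$

Thus $\Theta$ is injective. It moves points by at most $P^{-3}$, so a change of variables gives

$$\mathbb E\det(I+\lambda G_iG^{-1})\le(1+1/P)^s\le e.$$

The eigenvalues of $G_iG^{-1}$ are nonnegative. If two exceed $1/2$, the determinant exceeds $\lambda^2/4$. The probability that this happens for some $i$ is at most

$$4em/\lambda^2=4eP^6/m\le11/P.$$

Otherwise, for every $i$, we have $G_i\preceq G/2$ on a subspace of codimension at most one. This is (3.4). □

We next show that a displacement of any one grid point can be compensated by a displacement of $y$ within $U$. This is where the product structure of the grid is used. For a family $(v_i)$ of vectors, write

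$$[\![(v_i)]\!]=\Big(\sum_i\|v_i\|_{H_i}^2\Big)^{1/2}.$$

**Lemma 3.4.** *With probability at least $1-1/P$ there are linear maps $L_i:\mathbb R^n\to U$ such that, for all $i$ and $v$,*

$$\|L_i\|\le Q,\qquad \|v-L_iv\|_{H_i}^2+\sum_{i'\ne i}\|L_iv\|_{H_{i'}}^2\le Q^2\|v\|^2.\tag{3.5}$$

**Proof.** Regard the optimal value of (2.4) as a function of one generator $a_j^l$. It is twice continuously differentiable. Its gradient is $m^{-1}\sum_{i_l=j}\nabla\psi(y+a_i)$, which has norm at most $1/\kappa$. Its Hessian $E_j^l$ is the Schur complement given by

$$v^TE_j^lv=\min_{u\in U}\Big\{\sum_i\|\chi_j^l(i)v-u\|_{H_i}^2+\tau\|u\|^2\Big\},$$

where $\chi_j^l(i)$ is the indicator of $i_l=j$. The minimizer is a linear function $u=L_j^lv$.

By (3.2), $\mathbb E\sum_{l,j}\operatorname{tr}E_j^l\le rP^3\le P^4$. With probability at least $1-1/P$, every $E_j^l$ is therefore at most $P^5I$. In that case

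$$\|L_j^l\|\le P^6,\qquad [\![(\chi_j^l(i)v-L_j^lv)_i]\!]\le P^3\|v\|.\tag{3.6}$$

Fix $i$, abbreviate $\chi^l=\chi^l_{i_l}$ and $L^l=L^l_{i_l}$, and put $L_i=L^1\cdots L^r$. Then $\|L_i\|\le Q$. The product $\chi^1\cdots\chi^r$ is the indicator of the single index $i$. Since the indicators are scalars,

$$\chi^1\cdots\chi^rI-L_i=\sum_{l=1}^r\chi^1\cdots\chi^{l-1}(\chi^lI-L^l)L^{l+1}\cdots L^r.$$

Multiplication by an indicator does not increase $[\![\cdot]\!]$. Applying the identity to $v$ and using (3.6) bounds the seminorm by $rP^{6r-3}\|v\|\le Q\|v\|$. □

Together, these lemmas control the matrix (2.3), however large the individual Hessians may be.

**Lemma 3.5.** *With probability at least $1-18/P$,*

$$0\preceq C\preceq\tfrac12\Lambda I,\qquad u^TCu\ge\frac2\Lambda\|u\|^2\quad(u\in U).$$

**Proof.** Assume the conclusions of Lemmas 3.3 and 3.4. Completing squares in (2.3) gives

$$v^TCv=\min_{(\beta_i)}\sum_i\big(\|v-\beta_iw\|_{H_i}^2+\beta_i^2\big).\tag{3.7}$$

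*Upper bound.* The condition $L_iv\in U_i$ holds on a hyperplane $\nu_i^\perp$, where $\nu_i$ is a unit vector independent of $w$. On this hyperplane, (3.4) and (3.5) give

$$\|v\|_{H_i}\le\|v-L_iv\|_{H_i}+\|L_iv\|_{H_i}\le3Q\|v\|.$$

Some coordinate of $\nu_i$ has modulus at least $n^{-1/2}$, so $\mathbb P(|\nu_i^Tw|\le\alpha)\le\alpha P^3$. Except with probability $1/P$, we thus have $|\nu_i^Tw|\ge1/(mP^4)$ for all $i$. For a unit vector $v$, take $\beta_i=\nu_i^Tv/\nu_i^Tw$ in (3.7). Then

$$v^TCv\le m\big(9Q^2(2mP^4)^2+m^2P^8\big)\le\Lambda/2.$$

*Lower bound.* Let $u\in U$, put $\theta=\|u\|_C$, and let $(\beta_i)$ attain (3.7) for $u$. Then $\sum_i|\beta_i|\le\sqrt m\,\theta$. The vector $u'=u-\sum_i\beta_iL_iw$ lies in $U$, and for every $i$,

$$u'=(u-\beta_iw)+\sum_{i'}\beta_{i'}\big(\mathbf 1_{i=i'}w-L_{i'}w\big).$$

By (3.3), (3.5) and the triangle inequality for $[\![\cdot]\!]$,

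$$\sqrt\tau\,\|u'\|\le\theta+\sqrt m\,Q\theta.$$

Hence $\|u\|\le\|u'\|+\sqrt m\,Q\theta\le3Q\theta\sqrt{m/\tau}$. Since $9mQ^2/\tau\le\Lambda/2$, the bound follows. □

We can now prove that a record determines the shape of the level set. The hypothesis leaves a factor two for rounding errors.

**Theorem 3.1.** *Suppose that every matrix added in Procedure M satisfies*

$$0\preceq C\preceq\Lambda I,\qquad u^TCu\ge\|u\|^2/\Lambda\quad(u\in U).\tag{3.8}$$

*Then $\sigma I\preceq B^J\preceq J\Lambda I$. Step 3 produces a frame of the polynomial ratio $\varrho_*=2P\sqrt{J\Lambda/\sigma}$, which does not depend on $k$.*

**Proof.** The upper bound is immediate. Put $\mu=1/(2\Lambda)$, and consider stage $t$.

Case 1. The $s$th smallest eigenvalue of $A$ is at most $\mu$. Then $B^{t-1}+\mu I\preceq2\mu I\preceq C$ as forms on $U$. By the minimax principle, $(B^{t-1}+\mu I)^{-1}C$ has $s$ eigenvalues that are at least one. Hence

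$$\det(B^t+\mu I)\ge2^s\det(B^{t-1}+\mu I).$$

This cannot happen at every stage, because

$$\mu^{-n}\det(B^J+\mu I)\le(1+2J\Lambda^2)^n<2^{sJ}.$$

Case 2. That eigenvalue exceeds $\mu$. Write a unit vector as $v=u+u'$ with $u\in U$ and $u'\perp U$. If $\|u'\|\le1/(4\Lambda)$, then

$$\|v\|_C\ge\|u\|_C-\|u'\|_C\ge1/(2\sqrt\Lambda).$$

Otherwise, since $U$ is invariant under $A\succeq0$,

$$v^TB^{t-1}v\ge v^TAv-\sigma\ge\mu\|u'\|^2-\sigma\ge\sigma.$$

In both situations $v^TB^tv\ge\sigma$. Case 2 occurs at least once, so $B^J\succeq\sigma I$.

It follows that the singular values of $\sqrt{\sigma/2}\,R^{-1}R'$ lie between $\sqrt{\sigma/(4J\Lambda)}$ and 1. This gives the stated ratio. □

## 4. Storage and running time

We use a randomized Turing machine and count all of its workspace, including any random bits that it reads again. Given a point and a precision, the oracle returns $\min\{f(x),M+2\}$ to that precision. Identical requests receive identical answers. Stored vectors have $O(b)$ bits per coordinate.

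Call a matrix, vector or number *available* if its entries are $2^{O(b)}$ and, for each fixed $p$, a deterministic routine returns any entry with error at most $2^{-pb}$. The routine may read the stored data and call the oracle. It must run in polynomial time with $O(N)$ additional bits. A bounded number of such routines can be nested. No implied constant below depends on $k$ or $t$.

**Lemma 4.1.** *Under the hypothesis of Lemma 3.2, $\varphi$, $\nabla\varphi$ and $\nabla^2\varphi$ are available at available points. The model of a record is available from that record alone.*

**Proof.** Bisection evaluates (2.2). By (3.1), oracle errors are magnified by at most $2^{O(b)}$. By Lemma 3.2, finite differences with steps $2^{-O(b)}$ give the two derivatives to any required $O(b)$ bits. An entry of (2.3) is accumulated term by term, and every denominator is at least one. □

The necessary linear algebra can be done without writing down a matrix. Part (ii) below uses the method of Le Verrier and Csanky [18] with modular arithmetic; compare [15].

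**Lemma 4.2.** *(i) Sums and products of two available matrices are available.*

*(ii) If $B$ is available and $B\succeq2^{-O(b)}I$, there is an available $R'$ with $\frac12I\preceq R'^TBR'\preceq2I$.*

*(iii) If $A$ is symmetric and available, and its norm and inverse eigenvalue gaps have a known polynomial bound, then an ordered orthonormal eigenbasis is available.*

**Proof.** Part (i) is immediate.

For (ii), fix a symmetric approximation $\hat B$ with $O(b)$-bit entries and $\frac12\hat B\preceq B\preceq2\hat B$. Determinism ensures that the same $\hat B$ is seen at every access. After scaling to integers, each minor of $\hat B$ has $O(N)$ bits.

Modulo a prime larger than $n$, the traces of the powers of a submatrix can be found by matrix–vector products, storing $O(n)$ residues. Newton's identities then give its determinant. Chinese remaindering over $O(N)$ primes of $O(\log N)$ bits recovers the minor.

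Let $R'$ be the upper triangular matrix with positive diagonal and $R'^T\hat BR'=I$. If $\hat B_j$ is the leading block of order $j$, the first $j$ entries of column $j$ of $R'$ are

$$\operatorname{adj}(\hat B_j)e_j\Big/\sqrt{\det\hat B_j\det\hat B_{j-1}}.$$

They are therefore available.

For (iii), let $\|A\|\le L$ and let all gaps be at least $g$. Scan $\lambda\in[-L,L]$ in steps of $g/4$, and apply the power method to $I-(A-\lambda I)^2/(4L^2)$, starting from each coordinate vector. If $\lambda$ is within $g/4$ of an eigenvalue, the convergence factor is $1-N^{-O(1)}$, and some starting vector has overlap at least $n^{-1/2}$ with its eigenvector. A residual test identifies the successful runs. For each eigenvalue we store an approximation and the index of a large coordinate of its eigenvector. This fixes the sign and allows the eigenvector to be recomputed. □

Problems requiring only inverse polynomial accuracy are handled by the classical normalized gradient method [6].

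**Lemma 4.3.** *Suppose that $K_k$ has an available frame of polynomial ratio $\varrho$. In its coordinates let $X$ be $K_k$ or $K_k\times K_k$. Let $h$ be convex, with available values and gradients on $X$. For polynomial $1/\theta\ge1$ and fixed $p$, one can find $x\in X$ with*

$$h(x)-\min_Xh\le\omega:=\theta\big(\max_Xh-\min_Xh\big)+2^{-pb},$$

*deterministically, in polynomial time and with $O(N)$ additional bits.*

**Proof.** Let $x^*$ be a minimizer. The set $x^*+\frac\theta2(X-x^*)$ contains a ball of radius $\alpha=\theta/2$ about a point $\bar x$ with $\|\bar x\|\le2\varrho$. On this set $h\le h(x^*)+\omega/2$.

Start at 0 and repeat $x\leftarrow x-\alpha g$. Here $g$ is the normalized gradient of $h$ if $x\in X$, and otherwise that of a violated constraint $\psi\le2^{1/3}$. Unless $x\in X$ and $h(x)\le h(x^*)+3\omega/4$, convexity gives $g^T(x-\bar x)\ge\alpha$. Then $\|x-\bar x\|^2$ decreases by at least $\alpha^2$. It suffices to keep the best feasible point among $O(\varrho^2/\alpha^2)$ iterates.

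Until a good point is reached, the gradients being normalized have norm at least $2^{-O(b)}$. With $O(b)$-bit arithmetic the decrease thus remains at least $\alpha^2/2$. This also holds for points too close to the boundary to be classified, which we treat as infeasible. □

Procedure M increases the ratio of a frame. The following lemma restores it, so that the losses do not accumulate.

**Lemma 4.4.** *Fix $q$. From an available frame of $K_k$ of any polynomial ratio, one can obtain an available frame of ratio $N^6$, with probability at least $1-N^{-q}$. This takes polynomial time and $O(N)$ additional bits.*

**Proof.** Work in frame coordinates. Let $S=K_k-K_k$, with associated norm $\|\cdot\|_S$. Suppose that $\mathcal B\subseteq S\subseteq\rho^2\mathcal B$. Let $\pi$ be the Euclidean projection onto $S/\rho$, let $Z$ be a standard Gaussian vector, and put

$$g(Z)=Z-\pi(Z),\qquad W=\mathbb E[g(Z)Z^T].$$

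The map $g$ is the Lipschitz gradient of half the squared distance to $S/\rho$. Gaussian integration by parts shows that $W$ is symmetric.

Since $v-Wv=\mathbb E[\pi(Z)Z^Tv]$, we have

$$\|v\|_S\le\|Wv\|+\|v\|/\rho.$$

For $v\in S$, the projection inequality gives $|g^Tv|\le\rho\,g^T\pi\le\rho\|Z\|^2/4$. By symmetry of $W$,

$$\|Wv\|=\|\mathbb E[Z\,g^Tv]\|\le\big(\mathbb E(g^Tv)^2\big)^{1/2}\le\rho n/2.$$

Consequently, if $\|\hat W-W\|\le1/\rho$, then $V=2\hat W^T\hat W+8\rho^{-2}I$ satisfies

$$\|v\|_S^2\le v^TVv\le13n^2\rho^2\|v\|_S^2\qquad(v\in\mathbb R^n).\tag{4.1}$$

To obtain $\hat W$, average over polynomially many pairwise independent, discretized Gaussian vectors. For each coordinate, use a random affine function of the sample number modulo a polynomially large prime, and convert its value to a Gaussian quantile. The seed has $O(N)$ bits.

Each projection is computed to inverse polynomial accuracy by Lemma 4.3, applied to $\|Z-(x-x')/\rho\|^2$ on $K_k\times K_k$. Chebyshev's inequality gives $\|\hat W-W\|\le1/\rho$ with any prescribed inverse polynomial failure probability. With the seed stored, $\hat W$ is available.

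Apply Lemma 4.2(ii) to $V$ and rescale. By (4.1), the ratio of $S$ falls from $\rho^2$ to $8n\rho$. The coordinate change and its inverse have polynomial norm, so the old centre still gives a frame of $K_k$ of polynomial ratio, up to scaling. After $O(1)$ repetitions,

$$\mathcal B\subseteq S\subseteq N^4\mathcal B.$$

It remains to choose a centre. The centroid $\bar c$ of a convex body $K$ satisfies $-(K-\bar c)\subseteq n(K-\bar c)$ [19]. Hence $\bar c+S/(n+1)\subseteq K_k$. With the origin at the old centre, all the points $\bar c/2\pm e_j/(2n+2)$ have gauge at most $1/2$. Let $\psi$ denote (2.2) in the present coordinates. Then the convex function

$$h(x)=\sum_{j,\pm}\Big(\psi\big(x\pm\tfrac{e_j}{2n+2}\big)-1.05\Big)_+^2$$

has minimum zero on $K_k$. Lemma 4.3 finds $x$ with $h(x)\le0.01$. Since $1.15<2^{1/3}$, all the points $x\pm e_j/(2n+2)$ lie in $K_k$. Therefore

$$x+\frac1{4n^{3/2}}\mathcal B\subseteq K_k\subseteq x+N^4\mathcal B.$$

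Rounding the centre and rescaling gives a frame of ratio $N^6$. □

We are ready for the main result.

**Theorem 4.1.** *Fix $\delta,\eta\in(0,1)$ and $q\ge1$. Suppose that Assumptions A and B hold, and let $N$ be given by (2.1). Then Algorithm 1 can be implemented in time $N^{O(1)}$ with $O(N^{1+\delta})$ bits of memory, using only function values with $O(b)$ bits. With probability at least $1-N^{-q}$ it returns $x$ such that*

$$f(x)-\min f\le\epsilon.$$

*The implied constants depend only on $\delta,\eta,q$.*

**Proof.** We prove the following by induction on a fixed integer $\ell$. For every fixed $q$, problems of dimension at most $\min\{n,\kappa^\ell\}$ with $M,1/\epsilon=2^{O(b)}$ can be solved in polynomial time, with failure probability at most $N^{-q}$, using $O(N\kappa^2\log N)$ bits. The case $\ell=\lceil3/\delta\rceil$ gives the theorem.

For $\ell=0$, bisection suffices. Let $\ell\ge1$ and take $P=N^{q+6}$.

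*One stage of Procedure M.* Suppose that all earlier operations have succeeded. By Lemma 3.1, $\|R\|$ and $\|R^{-1}\|$ are $2^{O(b)}$. The matrix $B^{t-1}$ is available by Lemmas 4.1 and 4.2(i).

We use Minami's estimate in the form proved in [20]. If $B$ is any symmetric matrix of order $n$ and $\xi$ is uniform in $[0,\sigma]^n$, then an interval of length $\alpha$ contains two or more eigenvalues of $B+\operatorname{diag}(\xi)$ with probability at most $5(n\alpha/\sigma)^2$. Cover $[0,J\Lambda+1]$ by overlapping short intervals. Except with probability $N^{-q-3}$, all gaps of $A$ are then at least a known inverse polynomial. This remains true when $\xi$ is rounded to $O(b)$ bits. By Lemma 4.2(iii), the basis of $U$ is available.

In this basis, (2.4) has $s\le\kappa^{\ell-1}$ variables. Its level set $\{\Phi\le\Phi(0)+2\}$ has radius $O(P)$. By Lemma 3.2 it satisfies Assumptions A and B with a constant $2^{O(b)}$. Its values are available, which supplies a deterministic oracle. The induction hypothesis solves it to any required accuracy $2^{-O(b)}$, with failure probability at most $N^{-q-3}$.

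Regard the random vectors actually drawn as the first $O(b)$ bits of exact uniform vectors. Since $\Phi$ is $\tau$-strongly convex, the computed point can be made to lie within $2^{-pb}$ of the minimizer for those exact vectors, for any fixed $p$. By Lemma 3.2, the matrix (2.3) depends on the sample with Lipschitz constant $2^{O(b)}$.

With sufficiently many bits, still $O(b)$, the stored and exact samples therefore have matrices that differ by at most $1/\Lambda$ in frame coordinates. Both are positive semidefinite. Lemma 3.5 now gives (3.8).

*Correctness.* By Theorem 3.1, Step 3 yields a frame of ratio $\varrho_*$, and Lemma 4.2(ii) makes it available. Lemma 4.3, with $h=F_k$ and $\theta=1/8$, gives (2.5). Here the gradient of $F_k$ is obtained by finite differences, since $K_k$ is at distance at least $1/(2M)$ from the complement of $\Omega$.

By Lemma 3.1, the next iteration begins with ratio $O(\varrho_*)$, even after rounding the centre. So Lemma 4.4 applies with the same constants at every iteration. In all there are $O(bJ)=o(N^2)$ random operations, each with conditional failure probability $O(N^{-q-3})$. All succeed with probability at least $1-N^{-q}$, and Lemma 3.1 then gives the required accuracy.

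*Time.* After Step 3, the frame is defined by one record. Step 2 and Procedure M add a bounded number of nested routines to it. Every stored sample is in the original coordinates, so the depth of nesting grows with neither $t$ nor $k$. Each recursive call makes polynomially many oracle calls, each of polynomial cost. The total time is polynomial.

*Memory.* At most two records exist at this level of the recursion. Each contains

$$J(r\kappa+2)=O(\kappa^2\log N)$$

vectors of $O(N)$ bits. The nested routines need $O(N)$ further bits, and only one recursive call is active at a time. This gives the stated memory bound.

Finally, any run that would exceed the time or memory bound is stopped. This can happen only after a random operation has failed. □

**Remark 4.1.** An answer held in memory needs $\Omega(n\log(1/\epsilon))$ bits even for the functions $\|x-x^*\|^2$ with $x^*\in\mathcal B$, by the packing argument of [7]. Thus the exponent $1+\delta$ cannot be replaced by one smaller than 1. When $\log(M/\epsilon)=n^{o(1)}$, Theorem 4.1 gives $n^{O(1)}$ queries with $O(n^{1+\delta})$ bits, for every fixed $\delta>0$.

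## 5. Concluding remarks

Under Assumptions A and B, a polynomial dependence on the dimension and on the logarithms of accuracy and conditioning does not require storing a matrix. The recursion (1.2) keeps consecutive level sets comparable, and $O(N^\delta)$ vectors suffice to recover their shape from the oracle. The polynomial has a very large degree, and we make no claim of practical efficiency.

The theorem does not settle Question 2 of Woodworth and Srebro [7] as it was posed. That question concerns deterministic algorithms, all Lipschitz convex functions, and memory linear up to logarithmic factors. Convolution brings any 1-Lipschitz convex function within $\epsilon$ of one whose first three derivatives have bounds polynomial in $n/\epsilon$. Our smoothness assumption therefore hardly restricts the geometry of the problem. It does restrict the oracle, because we do not know how to evaluate such a convolution accurately with few calls. Removing this assumption is the natural next problem.

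## References

[1] N. Gu, J. Mo, Incorporating nonmonotone strategies into the trust region method for unconstrained optimization, Comput. Math. Appl. 55 (2008) 2158–2172.

[2] J. Nocedal, Y. Yuan, Combining trust region and line search techniques, in: Advances in Nonlinear Programming, Kluwer, 1998, pp. 153–175.

[3] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[4] H. Zhang, W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, SIAM J. Optim. 14 (2004) 1043–1056.

[5] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[6] Yu. Nesterov, Lectures on Convex Optimization, Springer, 2018.

[7] B. Woodworth, N. Srebro, Open problem: The oracle complexity of convex optimization with limited memory, COLT 2019, arXiv:1907.00762.

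[8] A. Marsden, V. Sharan, A. Sidford, G. Valiant, Efficient convex optimization requires superlinear memory, arXiv:2203.15260.

[9] M. Blanchard, J. Zhang, P. Jaillet, Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal, arXiv:2302.04963.

[10] X. Chen, B. Peng, Memory-query tradeoffs for randomized convex optimization, arXiv:2306.12534.

[11] M. Menart, A. Nikolov, O. Shamir, Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory, arXiv:2607.24827.

[12] M. Blanchard, Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, arXiv:2404.06720.

[13] J. Yu, M. Blanchard, Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems, arXiv:2611.29320.

[14] M. Blanchard, J. Zhang, P. Jaillet, Memory-constrained algorithms for convex optimization via recursive cutting-planes, arXiv:2306.10096.

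[15] Y. Liu, H.-A. Nguyen, J. Yang, Numerical linear algebra in linear space, preprint, 2025.

[16] J. Renegar, A polynomial-time algorithm, based on Newton's method, for linear programming, Math. Program. 40 (1988) 59–93.

[17] D. Bertsimas, S. Vempala, Solving convex programs by random walks, J. ACM 51 (2004) 540–556.

[18] L. Csanky, Fast parallel matrix inversion algorithms, SIAM J. Comput. 5 (1976) 618–623.

[19] T. Bonnesen, W. Fenchel, Theorie der konvexen Körper, Springer, 1934.

[20] J.-M. Combes, F. Germinet, A. Klein, Generalized eigenvalue-counting estimates for the Anderson model, J. Stat. Phys. 135 (2009) 201–216.
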